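Claude

*Autonomous unpublished manuscript*

MATHEMATICS

## ON THE ATTAINABLE ACCURACY OF THE CHARACTERISTIC NUMBERS OF ONE NONLINEAR FUNCTION

This note concerns the accuracy with which one can determine the characteristic numbers of the function

$$\Phi=\sum_{j=1}^L\prod_{i=1}^N\alpha_{ij}^{x_{ij}}\qquad(0<\alpha_{ij}\le1),\tag{1}$$

minimized on the polyhedron

$$\sum_{j=1}^Lx_{ij}=m_i>0,\qquad x_{ij}\ge0.\tag{2}$$

This is the continuous weapon–target problem: the base $\alpha_{ij}$ is the probability that a unit of resource $i$ fails against object $j$. I. A. Bakhtin [1] reduced the problem to finding its characteristic numbers, which are the rates of exchange between the resources. He ended with a linear estimate for their error. We construct two examples that limit estimates of this kind.

In the main example each base is known from $T$ independent trials. Let $N,L\le n$ and $\sum m_i\le BL$, where $B\ge1$, and let the bases lie in $[e^{-2},e^{-1/2}]$. For large $n$ and $B^2T\le n^{4-\gamma}$, with $\gamma>0$ fixed, we show that the least worst-case error in the characteristic numbers has the exact order

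$$\min\{1,\ (B^2\ln^3n/T)^{1/4}\}.$$

In this range no method attains the usual rate $T^{-1/2}$. The second example shows that the constant in the closing estimate of [1] cannot depend on the bases alone, as is asserted there. We replace that estimate by a sharp one.

Finite methods for exactly known data were also given by Einbu [2] and Washburn [3]. The closest work on inexact data concerns markets. Megiddo and Vazirani [4] proved that linear Fisher prices are continuous in the data. Kroer et al. [5] and Areyan Viqueira et al. [6] bound the losses of utility caused by inexact or noisy valuations. Liao, Gao and Kroer [7] obtain square-root rates for a fixed number of buyers and randomly sampled goods. We know of no earlier lower bound of the kind proved here. The method of two prior distributions with equal moments is taken from [8–10].

Throughout, every row of the matrix $(\alpha_{ij})$ has an entry less than one.

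**1.** We call $a_{ij}=-\ln\alpha_{ij}$ the **rates** and $m_i$ the **budgets**. For a point $X=(x_{ij})$ of (2) put

$$y_j=\sum_ia_{ij}x_{ij},\qquad q_j=e^{-y_j},\qquad h_i=\max_ja_{ij}q_j.\tag{3}$$

Since $\Phi=\sum q_j$ is convex, $X$ is optimal if and only if

$$a_{ij}q_j=h_i\quad\text{whenever }x_{ij}>0.\tag{4}$$

The function $\Phi$ is strictly convex in $y$, so the quantities (3) are the same at all optimal points. From now on they refer to an optimal point. The **characteristic numbers** are $\varkappa_i=h_i/h_1$.

For $n\ge3$ and $B\ge1$, let $K(n,B)$ be the class of problems with

$$N,L\le n,\qquad \tfrac12\le a_{ij}\le2,\qquad \sum_im_i\le BL.$$

A **procedure** receives $N$, $L$, the budgets and, for each pair $(i,j)$, the outcomes of $T$ Bernoulli trials with parameter $\alpha_{ij}$. All trials are independent. It returns positive numbers $\hat\varkappa_i$, and may use randomization and unlimited computation. Put

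$$R(n,B,T)=\inf_{\text{procedures}}\ \sup_{K(n,B)}\ \mathbf E\max_i|\ln(\hat\varkappa_i/\varkappa_i)|.$$

The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ positive constants depending only on $\gamma$.

**Theorem 1.** *Let $0<\gamma\le1$, $n\ge n_0(\gamma)$, $B\ge1$, $T\ge1$ and $B^2T\le n^{4-\gamma}$. Then*

$$c_\gamma\,\rho\le R(n,B,T)\le C\rho,\qquad \rho=\min\Big\{1,\Big(\frac{B^2\ln^3n}{T}\Big)^{1/4}\Big\}.$$

*The lower bound holds already for problems with $N=L$ and all $m_i=B$. The upper bound is attained by solving (1)–(2) with the observed frequencies, truncated to $[e^{-2},e^{-1/2}]$, as bases.*

In particular, let $0<\eta<c_\gamma$ and $B/\eta\le n^{1-\gamma}$, with $n$ large. Then the number of trials per base that is necessary and sufficient for $R\le\eta$ has the order

$$B^2\eta^{-4}\ln^3n,$$

since all $T$ up to this order satisfy the hypothesis of the theorem.

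The next theorem shows that the exponent $4$ in the hypothesis cannot be increased.

**Theorem 2.** *Let $n$ be sufficiently large and $1\le B\le n$. For every $T\ge1$,*

$$c\,\rho_0\,(\ln n)^{-3}\le R(n,B,T)\le C\rho_0\,(\ln n)^{3/4},\qquad \rho_0=\min\Big\{1,\Big(\frac{B^2}{T}\Big)^{1/4},\frac n{\sqrt T}\Big\}.$$

**2.** We begin with the upper bounds. The argument compares successive level sets of the multipliers, a device familiar from the analysis of matching algorithms (see, for example, [11]).

**Lemma 1.** *Let two problems of $K(n,B)$ have the same dimensions and budgets, and let $|\ln(a'_{ij}/a_{ij})|\le\varepsilon$ for all $i,j$. Then*

$$\max_i|\ln(\varkappa'_i/\varkappa_i)|\le C\big(B\varepsilon+\min\{n\varepsilon,\sqrt{B\varepsilon\ln n}\}\big).\tag{5}$$

**Proof.** We may assume $\varepsilon>0$. If $y_j>0$, then some $x_{ij}>0$, and (4) gives $y_j\le y_{j'}+\ln4$ for every $j'$. Hence any two of the $q_j$ differ by a factor of at most $4$. Since $\sum y_j\le2BL$, all $y_j$ are at most $Y=4B$. The same holds for the primed problem.

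Let $X,X'$ be optimal points. Put $d_j=y_j-y'_j$ and, for $t\ge0$,

$$Q(t)=\sum_{d_j\ge t}q'_jy_j,\qquad I=\{i:\ \ln(h'_i/h_i)\ge t+\varepsilon\}.$$

If $x_{ij}>0$, then $h'_i\ge a'_{ij}q'_j\ge e^{d_j-\varepsilon}h_i$. So at $X$ the columns with $d_j\ge t+2\varepsilon$ are served only by rows of $I$. If $x'_{ij}>0$, then $h'_i=a'_{ij}q'_j\le e^{d_j+\varepsilon}h_i$. So at $X'$ the rows of $I$ serve only columns with $d_j\ge t$. As $a_{ij}q'_j\le e^\varepsilon h'_i$, we obtain

$$Q(t+2\varepsilon)\le e^\varepsilon\sum_{i\in I}h'_im_i\le e^\varepsilon\sum_{d_j\ge t}q'_jy'_j\le e^{\varepsilon-t/Y}Q(t).$$

The last step uses $y'_j\le y_j-t\le y_je^{-t/Y}$. For $t_l=2\varepsilon(Y+l)$, $l=0,1,\dots$, it follows that

$$Q(t_{l+1})\le e^{-\varepsilon(2l+1)/Y}Q(t_l).\tag{6}$$

Suppose that $d_j\ge t_l$ for some $j$. Then $Q(t_0)>\dots>Q(t_l)>0$. The corresponding sets of columns are nonempty and strictly decreasing, so $l<n$. Moreover, $Q(t_l)\ge2\varepsilon Yq'_j$ and $Q(t_0)\le4nYq'_j$. Multiplying the inequalities (6) therefore gives $\varepsilon l^2/Y\le\ln(2n/\varepsilon)$.

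If $\varepsilon\ge n^{-2}$, this logarithm is at most $4\ln n$. If $\varepsilon<n^{-2}$, then $\varepsilon l<n\varepsilon<\sqrt\varepsilon$. In both cases

$$\varepsilon l\le\min\{n\varepsilon,\ 2\sqrt{\varepsilon Y\ln n}\}.$$

Thus $\max d_j$ is bounded by an expression of the form (5). By symmetry so is $\max|d_j|$. Finally, (3) gives $|\ln(h'_i/h_i)|\le\varepsilon+\max|d_j|$. ∎

Let $\hat\alpha_{ij}$ be the truncated frequencies and $\hat a_{ij}$ the corresponding rates. Put $\hat\varepsilon=\max|\ln(\hat a_{ij}/a_{ij})|$. The function $\ln(-\ln\alpha)$ is Lipschitz on $[e^{-2},e^{-1/2}]$. Hoeffding's inequality for the at most $n^2$ frequencies therefore gives

$$\mathbf E\hat\varepsilon\le\varepsilon_0=C\sqrt{\ln n/T}.$$

The right side of (5) is increasing and concave in $\varepsilon$, so $R$ does not exceed its value at $\varepsilon_0$. Also $R\le\ln16$, because $1/4\le\varkappa_i\le4$ throughout the class. Treating $B\varepsilon_0\le1$ and $B\varepsilon_0>1$ separately, we get

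$$R\le C\min\{1,\sqrt{B\varepsilon_0\ln n}\}.$$

For $B\le n$ we also get $R\le Cn\varepsilon_0$. The upper bounds of Theorems 1 and 2 follow.

The optimal value is easier to find than the characteristic numbers. Substituting the optimal point of either problem into the other shows that the logarithms of the true and empirical optimal values differ by at most $4B\hat\varepsilon$. For the value, $O(B^2\eta^{-2}\ln n)$ trials per base thus give expected accuracy $\eta$.

**3.** The lower bounds need two lemmas. The first hides a small fraction of unusually good bases among ordinary ones. Its use of Chebyshev polynomials follows [9, 10]. Put $\alpha_0=e^{-1}$.

**Lemma 2.** *Let $T\ge k\ge1$ be integers, $0<\tau\le1$ and $\Delta=\frac1{100}\sqrt{k/T}$. Put $z_*=\alpha_0-\tau\Delta$. There are probability measures $\mu_0$ on $[\alpha_0,\alpha_0+\Delta]$ and $\mu_1$ on $\{z_*\}\cup[\alpha_0,\alpha_0+\Delta]$ such that:*

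*a) $\mu_1\{z_*\}\ge e^{-2k\sqrt\tau}$;*

*b) if $\alpha$ is drawn from $\mu_0$ or from $\mu_1$, and $T$ trials with parameter $\alpha$ are made, then the two laws of the outcomes are within $e^{-3k}$ in total variation.*

**Proof.** Transfer the Chebyshev polynomial $P_k$ affinely from $[-1,1]$ to $[\alpha_0,\alpha_0+\Delta]$. Let $z_0<\dots<z_k$ be the points at which it alternately equals $\pm1$. Lagrange interpolation gives numbers $w_l$ with

$$P(z_*)=\sum_{l=0}^kw_lP(z_l)\qquad(\deg P\le k).\tag{7}$$

Since $z_*<z_0$, the signs of the $w_l$ alternate. Applying (7) to the transferred polynomial and using $1+2\tau\le\cosh2\sqrt\tau$, we find

$$\sum|w_l|=P_k(1+2\tau)\le e^{2k\sqrt\tau}.$$

Write $w_l^\pm$ for the positive and negative parts. By (7) with $P=1$, we have $S:=\sum w_l^+=1+\sum w_l^-$. Let $\mu_0$ have the masses $w_l^+/S$ at $z_l$. Let $\mu_1$ have the masses $w_l^-/S$ at $z_l$ and $1/S$ at $z_*$. Then a) holds, and the two measures have equal moments up to order $k$.

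With respect to trials with parameter $\alpha_0$, the outcomes $\omega_1,\dots,\omega_T$ of trials with parameter $\alpha$ have density

$$\prod_{t=1}^T\big(1+(\alpha-\alpha_0)\xi_t\big),\qquad \xi_t=\frac{\omega_t-\alpha_0}{\alpha_0(1-\alpha_0)}.$$

Under $\alpha_0$ the $\xi_t$ are independent, with mean zero and variance less than $5$. Their products over distinct sets of indices are therefore orthogonal.

Expand the density and integrate it against $\mu_0-\mu_1$. The terms of degree $l\le k$ vanish, and those of degree $l>k$ have coefficients at most $2\Delta^l$ in absolute value. The total variation distance is at most half the $L^2$ norm of the result. Its square is thus at most

$$\sum_{l>k}\binom Tl(5\Delta^2)^l\le\sum_{l>k}\Big(\frac{5eT\Delta^2}{l}\Big)^l\le\sum_{l>k}e^{-6l}\le e^{-6k}.\qquad∎$$

The second lemma is a variant of the classical Erdős–Rényi argument for matchings in random bipartite graphs.

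**Lemma 3.** *Let a bipartite graph have parts of sizes $a,b\le n$. Let its edges be present independently, each with probability at least $\beta$, where $\beta\min(a,b)\ge12\ln n$. With probability at least $1-n^{-2}$ there is a nonnegative $a\times b$ matrix, supported on the edges, with all row sums $1/a$ and all column sums $1/b$.*

**Proof.** Suppose there is no such matrix. By the max-flow min-cut theorem, the two parts contain sets $U,V$ with no edge between them and with $|U|/a+|V|/b>1$.

Fix the sizes of $U$ and $V$. Let $u$ be the smaller of the two fractions, and put $w=\max(a,b)$. Both sets are nonempty, so $uw\ge1$. The larger fraction exceeds both $1/2$ and $1-u$. Specifying one set and the complement of the other, we count at most $n^{u(a+b)}\le n^{2uw}$ pairs $U,V$. Each pair has no edges with probability at most $e^{-\beta uab/2}\le n^{-6uw}$. Each of the at most $n^2$ choices of sizes therefore contributes at most $n^{-4}$. ∎

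**4.** We now construct the main example. Its columns form a chain of groups of increasing size. Hidden good bases draw resources from each group into the next, and the resulting small changes in the multipliers add up along the chain.

Put $k=\lceil\ln n\rceil$ and $T_1=\max(T,k)\le kT$. A procedure may ignore trials, so it suffices to bound the error with $T_1$ trials. Apply Lemma 2 with $T_1$, $k$ and a number $\tau$ to be chosen below. Define $\varepsilon$ by $-\ln z_*=e^\varepsilon$. Then $e^\varepsilon=1-\ln(1-e\tau\Delta)$ with $\Delta\le1/100$, whence

$$2\tau\Delta\le\varepsilon\le3\tau\Delta\le0.03.\tag{8}$$

Put $M=\lceil12e^{2k\sqrt\tau}\ln n\rceil$.

**Lemma 4.** *Let $r\ge1$ be an integer and $D=\varepsilon r$. If*

$$D\le\tfrac14,\qquad 2(r+1)Me^{8Dr/B}\le n,\tag{9}$$

*then $R(n,B,T)\ge D/8$.*

**Proof.** Put $\lambda=8D/B$ and $n_l=\lceil Me^{\lambda l}\rceil$ for $l=0,\dots,r$. Let $N=L=\sum n_l$, which is at most $n$ by (9). Divide the indices $1,\dots,N$ into consecutive groups of sizes $n_0,\dots,n_r$. Set all $m_i=B$ and all $a_{ii}=1$.

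When $i$ is in group $l$ and $j$ is in group $l+1$, the base $\alpha_{ij}$ is random. These bases are drawn independently, all from $\mu_0$ (hypothesis $H_0$) or all from $\mu_1$ (hypothesis $H_1$). Every remaining rate equals $1/2$. All the resulting problems belong to $K(n,B)$.

Under $H_0$ no rate exceeds $1$. The diagonal point $x_{ii}=B$ then satisfies (4), and $\varkappa_N=1$.

Under $H_1$ call a pair $(i,j)$ **strong** if $\alpha_{ij}=z_*$, that is, $a_{ij}=e^\varepsilon$. By Lemma 3, with probability at least $1-1/n$ the following holds for all $l<r$. The strong pairs between groups $l$ and $l+1$ support a nonnegative matrix $W^l$ with row sums $1/n_l$ and column sums $1/n_{l+1}$. On this event we solve the problem exactly.

Choose $s\in[0,r]$ so that $\sum_{p=0}^re^{-\varepsilon p}n_p(s-p)=0$, and put

$$F_l=\varepsilon\sum_{p=0}^le^{\varepsilon(l-p)}n_p(s-p),\qquad F_{-1}=0.$$

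Then $F_r=0$. The terms $e^{-\varepsilon p}n_p(s-p)$ are first nonnegative and then negative, and their total is zero. Hence all $F_l\ge0$. Further,

$$\sum_{p\le l}n_p\le\frac{2Me^{\lambda l}}{1-e^{-\lambda}}\le2n_l\Big(1+\frac1\lambda\Big).$$

Since $D\le1/4$ and $B\ge1$, it follows that

$$F_l\le De^D\sum_{p\le l}n_p\le e^D\Big(2D+\frac B4\Big)n_l\le Bn_l.$$

We may therefore define a point of (2) as follows. For $i$ in group $l$, set

$$x_{ii}=B-F_l/n_l,\qquad x_{ij}=F_lW^l_{ij}\quad(j\text{ in group }l+1),$$

and let the other coordinates be zero. For a column $j$ of group $l$ this gives

$$y_j=B-\frac{F_l-e^\varepsilon F_{l-1}}{n_l}=B+\varepsilon(l-s).$$

We check (4) for row $i$. Its own column has $a_{ii}q_i=q_i$. In the next group $q_j=e^{-\varepsilon}q_i$, so $a_{ij}q_j\le q_i$, with equality on strong pairs. Elsewhere $a_{ij}q_j\le e^Dq_i/2<q_i$. Thus the point is optimal, $h_i=q_i$, and $\varkappa_N=e^{-D}$.

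Under either hypothesis the outcomes for different pairs $(i,j)$ are independent. By Lemma 2 the two laws $\mathbf P_0,\mathbf P_1$ of all outcomes are within $n^2e^{-3k}\le1/n$ in total variation. For a given procedure let $E$ be the event $\ln\hat\varkappa_N\le-D/2$. The sum of its mean errors under $H_0$ and $H_1$ is at least

$$\frac D2\Big(\mathbf P_0(E)+1-\mathbf P_1(E)-\frac1n\Big)\ge\frac D2\Big(1-\frac2n\Big)\ge\frac D4.$$

Hence its expected error is at least $D/8$ on one of the problems constructed. ∎

**Proof of the lower bound in Theorem 1.** Take

$$\tau=\Big(\frac\gamma{64}\Big)^2,\qquad r=\Big\lfloor\min\Big\{\frac1{4\varepsilon},\Big(\frac{\gamma B\ln n}{128\,\varepsilon}\Big)^{1/2}\Big\}\Big\rfloor.$$

For large $n$ we have $r\ge1$, $D\le1/4$, $M\le13n^{\gamma/16}\ln n$ and $e^{8Dr/B}\le n^{\gamma/16}$. By (8), $\varepsilon$ has the order $\sqrt{\ln n/T_1}$, with constants depending on $\gamma$. Consequently

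$$r\le C_\gamma(B^2T_1\ln n)^{1/4}\le C_\gamma n^{1-\gamma/4}(\ln n)^{1/2}.$$

The left side of the second condition in (9) is then at most $C_\gamma n^{1-\gamma/8}(\ln n)^{3/2}$, so (9) holds for large $n$. Finally,

$$D\ge\frac12\min\Big\{\frac14,\Big(\frac{\gamma B\varepsilon\ln n}{128}\Big)^{1/2}\Big\}\ge c_\gamma\min\Big\{1,\Big(\frac{B^2\ln^3n}{T_1}\Big)^{1/4}\Big\}.$$

The last minimum equals $\rho$ if $T_1=T$, and equals $1$ if $T_1=k$. Lemma 4 completes the proof. ∎

**Proof of the lower bound in Theorem 2.** Take $\tau=k^{-2}$, so that $M\le C\ln n$, and

$$r=\Big\lfloor\min\Big\{\frac1{4\varepsilon},\Big(\frac B{8\varepsilon}\Big)^{1/2},\frac n{12M}\Big\}\Big\rfloor.$$

For large $n$ we have $r\ge1$. Also $D\le1/4$, $8Dr/B\le1$ and $2(r+1)Me\le4erM\le n$, so (9) holds. By (8), $\varepsilon\ge ck^{-2}T^{-1/2}$. Therefore

$$D\ge c\min\{1,\sqrt{B\varepsilon},\ n\varepsilon/\ln n\}\ge c\,\rho_0(\ln n)^{-3},$$

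and Lemma 4 applies again. ∎

**5.** We turn to the closing estimate of [1]. The bases are now known exactly, the restrictions defining $K(n,B)$ are dropped, and $N\ge3$.

Given a trial value $\varkappa>0$ for $\varkappa_N$, Bakhtin merges rows $1$ and $N$ into a single first row. Its rates are $\max\{a_{1j},a_{Nj}/\varkappa\}$ and its budget is $m_1+\varkappa m_N$. Let $\delta_2,\dots,\delta_{N-1}$ be the characteristic numbers of the merged problem. The assertion of [1], in the English translation, is that an error $\varepsilon$ in $\varkappa$ produces errors at most $c\varepsilon$ in the $\delta_i$, with $c$ determined from the bases.

No such constant exists. For $0<\xi<1$ take

$$(a_{ij})=\begin{pmatrix}1&1/4\\1/4&1\\1&1/2\end{pmatrix},\qquad m_1=m_3=\frac1{2\xi},\qquad m_2=\frac1\xi.$$

By (4) it is optimal to put rows 1 and 3 on the first column and row 2 on the second. Thus $\varkappa_2=\varkappa_3=1$.

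The interval bisected in [1] is here $[1,2]$, and bisection produces the values $\varkappa=1+\xi$ with $\xi=2^{-p}$. For such a value the merged row has rates $(1,1/(2\varkappa))$ and budget $1/\xi+1/2$. Since $e^{-1/2}>1/2$, it is still optimal to put this row on the first column and row 2 on the second. Hence $\delta_2-\varkappa_2=\sqrt e-1$, although the bases are fixed and $\varkappa-\varkappa_3\to0$.

The constant must therefore depend on the budgets. The sharp estimate is the following.

**Theorem 3.** *Let $Y=\max_jy_j$ in the original problem, and let $\varepsilon=|\ln(\varkappa/\varkappa_N)|>0$. Then*

$$|\ln(\delta_i/\varkappa_i)|\le\max\{\varepsilon,\ (e^\varepsilon-1)Y\}\qquad(1<i<N).\tag{10}$$

*For no pair $\varepsilon,Y>0$ can the right side be decreased, even when $N=3$.*

**Proof.** Let $(z_{ij})$ be an optimal point of the merged problem, and let $y'_j,q'_j,h'_i$ be its quantities (3). Put $h'_N=\varkappa h'_1$. Define an $N\times L$ matrix $X'$ by keeping rows $2,\dots,N-1$ and setting

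$$(x'_{1j},x'_{Nj})=\begin{cases}(z_{1j},0)&\text{if }a_{1j}\ge a_{Nj}/\varkappa,\\(0,z_{1j}/\varkappa)&\text{otherwise.}\end{cases}$$

Then $y'_j=\sum_ia_{ij}x'_{ij}$, and $a_{ij}q'_j\le h'_i$ with equality when $x'_{ij}>0$. The row sums $m'_i$ of $X'$ satisfy

$$m'_i=m_i\quad(1<i<N),\qquad h'_1(m'_1-m_1)+h'_N(m'_N-m_N)=0.\tag{11}$$

Put $g_j=y'_j-y_j$ and $G_i=\ln(h_i/h'_i)$. Then $\ln(\delta_i/\varkappa_i)=G_1-G_i$, and the optimality conditions give

$$x_{ij}>0\ \Rightarrow\ g_j\ge G_i,\qquad x'_{ij}>0\ \Rightarrow\ g_j\le G_i.\tag{12}$$

Let $G$ be the larger of $G_1,G_N$. The smaller is $G-\varepsilon$.

For $t>0$ put $I=\{i:G_i\ge t\}$ and $J=\{j:g_j\ge t\}$. By (12),

$$\sum_Ih_im_i\le\sum_Jq_jy_j,\qquad \sum_Jq_jy'_j\le\sum_Ih_im'_i.\tag{13}$$

If $I$ is nonempty, so is $J$, and (13) gives $\sum_Ih_i(m'_i-m_i)>0$. By (11), $I$ contains $1$ or $N$. Hence all $G_i\le\max(0,G)$.

For $t<0$ put $I'=\{i:G_i\le t\}$ and $J'=\{j:g_j\le t\}$. In the same way,

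$$\sum_{I'}h'_im'_i\le\sum_{J'}q'_jy'_j,\qquad \sum_{J'}q'_jy_j\le\sum_{I'}h'_im_i.$$

If $I'$ is nonempty, then $\sum_{I'}h'_i(m_i-m'_i)>0$. This holds also when $J'$ is empty, because then $m'_i=0$ on $I'$. By (11), $I'$ contains exactly one of the indices $1,N$. Hence $G\ge0$, and all $G_i\ge\min(0,G-\varepsilon)$.

All the $G_i$ thus lie in an interval of length $\max(\varepsilon,G)$. It remains to treat the case $G>\varepsilon$. Take $t=G-\varepsilon>0$, so that $I$ contains both $1$ and $N$. By (11)–(13),

$$\sum_Jq'_jy'_j\le\sum_Ih'_im'_i=\sum_Ih'_im_i\le e^{-t}\sum_Ih_im_i\le e^{-t}\sum_Jq_jy_j.$$

So $y_j+g_j\le y_je^{g_j-t}$ for some $j\in J$. For this column $y'_j>0$, and (12) gives $t\le g_j\le G$. The convex function $f(g)=Y(e^{g-t}-1)-g$ is negative at $t$ and nonnegative at $g_j$. Therefore $f(G)\ge0$, that is, $G\le(e^\varepsilon-1)Y$. This proves (10).

For sharpness, first take one column, three rows of rate $1$ with total budget $Y$, and $\varkappa=e^{-\varepsilon}$. Then $\varkappa_2=\varkappa_3=1$ and $\delta_2=e^{-\varepsilon}$. Next take the rows of rates $(1,0),(0,1),(1,0)$, with $m_1+m_3=m_2=Y$ and $\varkappa=e^\varepsilon$. Again $\varkappa_2=\varkappa_3=1$, while $\ln\delta_2=(e^\varepsilon-1)m_3$. This tends to $(e^\varepsilon-1)Y$ as $m_1\to0$. ∎

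Two questions remain open. Theorem 2 does not determine the power of the logarithm outside the range of Theorem 1. Also, our lower bounds assume at most $T$ trials of each base, and do not cover procedures that distribute a total of $NLT$ trials freely among the bases.
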